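# Entropy and the Query Cost of Proportional Committees under Interval Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $m$ candidates lie on a line and each of $n$ voters approves an interval, a proportional committee of size $k$ can be guaranteed with $O(\log k)$ queries per voter, provided $n$ is large. We ask how many queries a *particular* electorate requires. To each election we attach an entropy $\eta\in[0,\log(k+1)]$. For $n\ge k\log^3 m$, we give an algorithm that uses no prior information, always achieves PJR+, and makes $\eta+O(\sqrt\eta+1)$ queries per voter in expectation. If every voter approves more than $k$ candidates, then any algorithm that guarantees PJR+ needs $\eta-3$ yes/no questions per voter, averaged over relabellings of the voters. In the Random Interval Voter model with known segment weights $p$ and $n=\Omega(k^2\log m)$, we guarantee both the core and EJR+ with $\sum_t p_t\log\min(k,1/p_t)+O(1)$ queries per voter. This is a constant when the number of segments is bounded, and it is optimal up to the additive constant when candidates are dense.

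## 1 Introduction

A proportionality axiom is a promise to every group of voters, and keeping it with certainty requires hearing from almost everyone. It need not require hearing much. Springham, Elkind, de Keijzer and Polukarov [17] showed this in their *Random Interval Voter* (RIV) model, where a voter picks one of $\sigma$ segments of the line and approves a random interval inside it. They guarantee PJR+ with $O(\log(\sigma k))$ queries per voter. They later obtained EJR+ with $O(\log k)$ queries for every distribution over intervals [18].

These bounds do not distinguish an electorate with broad common ground from one split into $k$ camps. Intuitively, the second should be more expensive, because we must find out who belongs to which camp. We ask which feature of an electorate determines the cost.

When ballots are long, the answer can be read off Proportional Approval Voting (PAV). Charge $\log(k/(u+1))$ to each voter who approves $u$ members of a PAV committee. Up to lower-order terms, the average charge is the optimal number of queries per voter for PJR+ in a large electorate. Thus the better an electorate can be represented, the less it has to be asked.

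**Our contributions.** We define the entropy $\eta$ of an election and prove four results. Every output guarantee holds with probability 1.

- If all voters approve more than $k$ candidates, PJR+ costs at least $\eta-3$ queries per voter on a randomly relabelled copy of the election (Theorem 1). This holds for arbitrary yes/no questions, and even for algorithms designed with that election in mind.
- For $n\ge k\log^3m$, one algorithm achieves PJR+ on every interval election at cost $\eta+O(\sqrt\eta+1)$ (Theorem 2).
- For $n\ge k\varepsilon^{-2}\log^3(m/\varepsilon)$, a further $O(\log(2/\varepsilon))$ queries per voter give the $(1+\varepsilon)$-approximate versions of the core and EJR+ (Theorem 3).
- In a known RIV model with $n=\Omega(k^2\log m)$ and any candidate set, the exact core and exact EJR+ cost at most the Shannon entropy of the segment weights plus $O(1)$ (Theorem 4).

The last result strengthens the main theorem of [17], under the same hypotheses, in both the axiom and the query bound. For example, with one segment, the bounds $O(\log m)$ for the core [17] and $O(\log k)$ for EJR+ [18] both become $O(1)$. For general elections, we do not obtain the *exact* core or EJR+ at cost $O(\eta+1)$.

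**Outline.** Sections 2 and 3 cover earlier work and background. Section 4 introduces the entropy and proves the lower bound. Sections 5–7 present the algorithms, and Section 8 lists open questions.

## 2 Related Work

The closest works are [17] and [18]. The latter treats boxes in $d$ dimensions, with $O(d\log dk)$ queries per voter. We use their query model, their scheme of verifying and falling back on full elicitation, and, from [18], endpoint quantiles and the margin between the quotas $n/k$ and $n/(k+1)$.

Halpern et al. [9], Brill and Peters [5] and Kehne [12] obtain proportionality from sampled voters, with a small probability of error. Shah and Yu [16] compare elicitation algorithms for ranked ballots with the best queries in hindsight. Our benchmark is instead the random-order instance optimality of Afshani, Barbay and Chan [1]. Our lower bound uses the rectangle property of protocols, which Conitzer and Sandholm [7] applied to voting.

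The core of an approval election is always non-empty [4]. For intervals, Pierczyński and Skowron [15] construct a core committee by letting voters fund candidates fractionally and then rounding along the line. Avramidis, de Berg and Schmidt-Kraepelin [2] identify the rounding with Madow's systematic sampling [14] and extend its analysis to EJR+. Lemmas 1 and 3 below adapt these full-information arguments to imprecisely known ballots.

Our entropy is a truncated form of Körner's graph entropy [13]. Graph entropy is known to govern sorting under partial information [11], partial order production [6], and the sorting of imprecise points [10]. We are not aware of an earlier connection to proportional representation.

## 3 Preliminaries

Logarithms are to base 2. An *election* $E$ has a set $C\subset\mathbb R$ of $m$ candidates, a committee size $k$ with $2\le k<m$, and a set $V$ of $n$ voters. Voter $v$ has an interval $I_v=[a_v,b_v]$ whose endpoints are not in $C$. Her ballot is $A_v=C\cap I_v$. Given a committee $W$, we write $u_v=|A_v\cap W|$, and we say that $v$ *prefers* $T\subseteq C$ if $|A_v\cap T|>u_v$.

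**Definition 1** ([3, 5]). Let $\lambda\ge1$. A committee $W$ of size $k$ satisfies

- *$\lambda$-PJR+* if, for no integer $\ell\ge1$, a group $G$ with $|G|\ge\lambda\ell n/k$ approves a common candidate outside $W$ and has $|W\cap\bigcup_{v\in G}A_v|<\ell$;
- *$\lambda$-EJR+* if the same holds with the last condition replaced by "$u_v<\ell$ for all $v\in G$";
- the *$\lambda$-core* if no non-empty $T\subseteq C$ is preferred by $\lambda|T|n/k$ or more voters.

We omit $\lambda$ when it equals 1. Each of the last two axioms implies the first. For the core, take $T$ to be the common candidate together with $W\cap\bigcup_{v\in G}A_v$.

### 3.1 Queries

As in [17], a *point query* asks whether $c\in A_v$, and an *interval query* asks whether $I_v\subseteq[x,y]$. Here $x$ and $y$ are candidates, ends of the line, or (in RIV) ends of segments. The *cost* of an algorithm is its expected total number of queries divided by $n$.

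The candidates cut the line into *gaps* $0,\dots,m$. Let $\alpha_v$ and $\beta_v$ be the gaps containing $a_v$ and $b_v$. One interval query tests $\alpha_v\le q$, and one tests $\beta_v<q$. Hence $\lceil\log(m+1)\rceil$ queries determine $\beta_v$.

### 3.2 Funding and rounding

Our algorithms spend money on candidates, at most 1 on each. Let $x_c$ be the amount spent on $c$, and let $x(S)=\sum_{c\in S}x_c$. We will always have $x(C)<k+1$. A candidate is *open* if $x_c<1$, and *full* otherwise. In the analysis of an algorithm, these words refer to the final $x$.

To *round* $x$, scan $C$ from left to right and elect a candidate whenever the integer part of the running total increases. Then pad the result to a committee $W$ of size $k$. Every full candidate is elected, and
$$|W\cap S|\ge\lfloor x(S)\rfloor\quad\text{for every set $S$ of consecutive candidates.}\tag{1}$$

A voter is *active* if she approves an open candidate. A set $R$ of active voters is *separated* if no two of them approve the same open candidate. Write $K(R)=\bigcup_{v\in R}A_v$. Among three ballots with a common candidate, one lies in the union of the other two. Therefore
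$$\text{each candidate is approved by at most two members of a separated set.}\tag{2}$$

**Lemma 1.** *Let $W$ be the rounding of $x$, and let $G\neq\varnothing$. Suppose that all voters in $G$ prefer one set of size $\ell$, or that they approve a common candidate outside $W$ and all have $u_v<\ell$. Then all voters in $G$ are active. Moreover, every non-empty separated $R\subseteq G$ satisfies $x(K(R))<\ell$ and $|R|\le\ell$.*

*Proof.* Suppose $G$ prefers $T$. By (1), $|T\cap A_v|\ge u_v+1>x(A_v)$ for each $v\in G$. So $v$ approves an open member of $T$, which gives $|R|\le|T|$. The function $f=\mathbf 1_T-x$ is non-positive on full candidates, and the ballots in $R$ overlap only there. Hence $f(K(R))\ge\sum_{v\in R}f(A_v)>0$, and so $x(K(R))<|T|$.

In the other case the common candidate is open. Thus $R$ is a single voter $v$, and $x(A_v)<u_v+1\le\ell$. ∎

## 4 The Entropy of an Election

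**Definition 2.** The *entropy* of $E$ is
$$\eta(E)=\min_\mu\ \frac1n\sum_{v\in V}\log\frac{k+1}{1+k\,\mu(I_v)},$$
where $\mu$ ranges over probability measures on $\mathbb R$. We call $E$ *rich* if $|A_v|>k$ for all $v$.

As $k\to\infty$, this tends to Körner's entropy of the graph that joins voters with disjoint intervals.

*Example 1.* If all intervals share a point, then $\eta=0$. If they lie in $[0,1]$ and have length at least $1/r$, then $\eta\le\log r$. If the voters form $\sigma\le k$ equal parties, with one interval per party and these intervals disjoint, then $\eta$ is within 1 of $\log\sigma$.

The link with PAV is the following statement, proved in Appendix A.

**Proposition 1.** *If $E$ is rich and $W$ maximizes $\sum_v(1+\frac12+\dots+\frac1{u_v})$, then*
$$\eta\le\frac1n\sum_v\log\frac{k+1}{1+u_v}\le\eta+\log3.$$

We now show that the entropy is a lower bound on the cost.

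**Theorem 1.** *Consider a randomized algorithm that puts arbitrary yes/no questions to individual voters and outputs a $\lambda$-PJR+ committee on every election. Let $E$ be an election in which at most $\delta n$ voters approve $k$ or fewer candidates. If the intervals of $E$ are assigned to the voters by a uniformly random bijection, the cost is at least*
$$\eta(E)-\delta\log(k+1)-\log\lambda-3.$$
*For $\lambda=1$, the cost is also at least $1/2$.*

*Proof.* Fix the algorithm's coins, so that it becomes a binary decision tree. Number the intervals of $E$ as $I_1,\dots,I_n$. Consider a leaf reached by some bijection, and let $W$ be its output. Put $u_i=|W\cap I_i|$. Let $r_i$ be the number of voters whose answers on the way to this leaf are consistent with holding $I_i$.

Suppose $I_i$ contains more than $k$ candidates. Give $I_i$ to all of these $r_i$ voters at once, and leave the other voters unchanged. The new election reaches the same leaf. In it, the $r_i$ voters approve a common unelected candidate and have $u_i$ representatives in total. Hence
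$$r_i<\lambda(u_i+1)n/k.$$
For the remaining intervals we use $r_i\le n$.

At most $\prod_i r_i$ bijections reach the leaf, and $n!\ge(n/e)^n$. So the probability $P$ of the leaf satisfies
$$\log\frac1P\ \ge\ \sum_i\log\frac n{r_i}-n\log e\ \ge\ \sum_i\log\frac{k+1}{1+u_i}-\delta n\log(k+1)-n\log\frac{3e\lambda}2 .$$
The last sum is at least $n\eta(E)$, as we may take $\mu$ uniform on $W$. The expected depth of a binary tree is at least the entropy of its leaf distribution. This proves the first claim.

Finally, if $n/2\ge n/k$ voters were asked nothing, they could all approve the same unelected candidate and no other. This would violate PJR+. ∎

Some condition on ballot sizes is needed. Suppose the voters are spread evenly over the singleton ballots of $k$ consecutive candidates. Then $\eta$ can be close to $\log k$. Yet one interval query per voter confirms that electing those candidates satisfies everyone.

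## 5 Finding PJR+ Committees

**Theorem 2.** *There is a randomized algorithm, given only $C$, $k$ and $n$, that outputs a PJR+ committee on every election. If $n\ge k\log^3m$, its cost is $\eta+O(\sqrt\eta+1)$.*

On every rich election with this many voters, the algorithm is therefore within a constant factor of the lower bound in Theorem 1. The ratio tends to 1 as $\eta$ grows.

The main task is to find for each voter an *anchor*, that is, a gap known to meet her interval. We do this by binary search over sampled quantiles.

### 5.1 The search tree

Let $j_0=\lceil\log k\rceil$, and let $N=2^L\ge k\log(m+1)$. Put $g=\lceil24\ln N\rceil$. Sample $s=Ng-1$ voters uniformly with replacement, and determine $\beta_v$ for each of them. For $0<i<N$, let the *threshold* $q_i$ be the $(ig)$-th smallest sampled value. Set $q_0=-1$ and $q_N=m+1$.

At *depth* $j\le L$ of the search for voter $v$, we know the multiple $i$ of $D=2^{L-j}$ with $q_i\le\beta_v<q_{i+D}$. Going one level deeper takes one query. The gaps strictly between $q_i$ and $q_{i+D}$ form a *window* of depth $j$.

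We call $v$ *wide at depth $j$* if $i>0$ and $\alpha_v\le q_{i-D+1}$. In this case her interval meets the $D$ thresholds $q_{i-D+1},\dots,q_i$, counted with multiplicity.

Let $N_v$ be the number of indices $0<i<N$ with $\alpha_v\le q_i\le\beta_v$, and define
$$\tau_v=\min\Big\{j_0,\ \Big\lceil\log\frac{2N}{1+N_v}\Big\rceil\Big\}.$$

**Lemma 2.**

*(a) With probability at least $1-1/N$, every window of every depth $j$ contains $\beta_v$ for at most $4n2^{-j}$ voters.*

*(b) If $\tau_v<j_0$, then $v$ is wide at every depth $j\ge\tau_v$.*

*(c) $\mathbb E\big[\frac1n\sum_v\tau_v\big]\le\eta+O(1)$.*

*Proof.* Part (a) is a Chernoff bound; see Appendix B.

For (b), we have $N_v\ge2D-1$. The indices counted by $N_v$ are consecutive, and the last one lies in $[i,i+D-1]$. So they include $i-D+1$.

For (c), let $\rho_v$ be the fraction of voters $v'$ with $\beta_{v'}\in[\alpha_v,\beta_v]$. The number of sampled values in this range is $X\sim\mathrm{Bin}(s,\rho_v)$, and $N_v\ge\lfloor X/g\rfloor$. Thus
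$$\mathbb E\frac N{1+N_v}\le\mathbb E\frac{s+1}{X+1}\le\frac1{\rho_v}.$$
By Jensen's inequality,
$$\mathbb E\tau_v\le2+\log\min(k,1/\rho_v)\le3+\log\frac{k+1}{1+k\rho_v}.\tag{3}$$

It remains to compare $\rho_v$ with $\mu(I_v)$ for an optimal $\mu$. Fix $z\ge0$, and let $S=\{v:\mu(I_v)>2^z\rho_v\}$. Select a voter $v\in S$ with the largest $\beta_v$, delete from $S$ all $v'$ with $\beta_{v'}\in[\alpha_v,\beta_v]$, and repeat. The selected intervals are disjoint, so
$$|S|/n\le\sum_{v\text{ selected}}\rho_v\le2^{-z}.$$
Integrating over $z$ shows that the average of $\log\max(1,\mu(I_v)/\rho_v)$ is at most $\log e$. Since
$$\frac{1+k\mu(I_v)}{1+k\rho_v}\le\max\Big(1,\frac{\mu(I_v)}{\rho_v}\Big),$$
the claim follows from (3). ∎

### 5.2 The algorithm

Take $L=\lceil\log(k\log(m+1))\rceil$.

1. Advance all voters through the search tree, level by level. At each depth that is a perfect square or is at least $j_0$, test whether $\alpha_v\le q_i$. If so, $v$ receives the anchor $q_i$ and leaves the search. Let $U_j$ be the set of voters remaining after depth $j$.
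2. Stop at the first $j\ge j_0$ at which $U_j$ is empty or every window holds fewer than $|U_j|/k$ members of $U_j$. Set $U=U_j$. If this has not happened by depth $L$, determine $\beta_v$ for every $v\in U_L$, use it as her anchor, and set $U=\varnothing$.
3. Give each anchored voter a budget of $k/(n-|U|)$. In turn, ask each of them about the nearest currently open candidate on either side of her anchor. If she approves one, she pays for it until it is full or her budget is spent. Repeat until her budget is spent or she approves neither.
4. Output the rounding of $x$.

*Proof of Theorem 2.* Suppose a group $G$ with $|G|\ge\ell n/k$ approves a common candidate $c\notin W$. Each voter in $U$ has all her gaps in one window, so the members of $G\cap U$ share a window. By the stopping rule, $G\cap U$ is empty or has fewer than $|U|/k$ members. In particular, $U\ne V$, and $G$ contains at least $\ell(n-|U|)/k$ anchored voters.

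Since $c$ is open, each of these voters spent her entire budget on her own ballot. Thus $x(\bigcup_{v\in G}A_v)\ge\ell$. This union is consecutive, so by (1) it contains $\ell$ members of $W$. This proves PJR+.

We now bound the cost. The sample takes $O(k\log^3m)=O(n)$ queries. Each round of Step 3 either finishes a voter or fills a candidate, so this step takes at most $2(n+k)$ queries.

A wide voter passes the test in Step 1, and there is a perfect square in $[\tau_v,\tau_v+2\sqrt{\tau_v}+1]$. By Lemma 2(b), voter $v$ therefore answers at most $\tau_v+O(\sqrt{\tau_v}+1)$ queries up to depth $j_0$. By Lemma 2(c) and concavity, these queries cost $\eta+O(\sqrt\eta+1)$.

Suppose the event of Lemma 2(a) holds. If the search does not stop at depth $j\ge j_0$, then $|U_j|\le4kn2^{-j}$. So the deeper levels take $O(n)$ queries in total. Determining $\beta_v$ on $U_L$ takes at most $(4kn/N)\lceil\log(m+1)\rceil=O(n)$ more. The event fails with probability at most $1/N$, and then each voter answers $O(\log m)$ search queries. This adds $O(1)$ to the cost. ∎

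## 6 Approximating the Core

**Theorem 3.** *For every $\varepsilon\in(0,1]$ there is a randomized algorithm, given only $C$, $k$ and $n$, whose output satisfies the $(1+\varepsilon)$-core and $(1+\varepsilon)$-EJR+ on every election. If $n\ge k\varepsilon^{-2}\log^3(m/\varepsilon)$, its cost is $\eta+O(\sqrt\eta+\log(2/\varepsilon))$.*

To *pour* money leftwards from a point $y$ means to fill the candidates $c<y$ in decreasing order until the money runs out. Any excess is discarded. Pouring rightwards is symmetric. Poured money never passes a candidate that remains open.

We will give each voter a *cell* $Q_v$, an open interval containing $b_v$. The *load* of a cell $Q$ is the number of voters whose cells lie inside $Q$.

**Lemma 3.** *Let $G$ be a non-empty set of active voters whose cells are pairwise nested or disjoint. Suppose each of them pours her money leftwards from the right end of her cell. Then there are a non-empty separated set $R\subseteq G$ and a partition $(G_v)_{v\in R}$ of $G$ with the following property. Each $v'\in G_v$ either spends all her money in $A_v$, or has $Q_{v'}\subseteq Q_v$ and spends all her money in $A_v\cup Q_v$.*

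*Proof.* Write $y_v=\sup Q_v$. Choose $v\in G$ with the largest $y_v$, breaking ties in favour of larger cells. Let $G_v$ consist of the members of $G$ who share an open candidate with $v$.

If $v'$ shares the open candidate $c$, her money lands in $[c,y_{v'})$. When $y_{v'}\le b_v$, this range lies in $I_v$. Otherwise $b_v<y_{v'}\le y_v$, so the two cells meet, and $Q_{v'}\subseteq Q_v$ by the choice of $v$. The range then lies in $I_v\cup Q_v$.

Add $v$ to $R$, remove $G_v$, and repeat. ∎

If every cell is a single gap and every voter pours $k/n$, then Lemma 3 gives $|G|k/n\le x(K(R))$. By Lemma 1, the rounded committee satisfies the core and EJR+. This is essentially the rule of [15]. It costs $O(\log m)$, and we use it as our *fallback*.

With larger cells, some money misses $A_v$. We compensate by spending a small reserve along the line.

*Proof of Theorem 3.* Let $\gamma=\varepsilon/5$ and $r=\lceil\log(8/\gamma^2)\rceil$. Build the search tree with $L=\lceil\log(k\log(m+1))\rceil+r$. The sample takes $O(n)$ queries.

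Test each voter $v$ for wideness at the square depths below $j_0$. Let $j_v$ be the first depth at which she passes, or $j_0$ if there is none. Continue her search to depth $j_v+r$, and ask whether $\beta_v=q_i$. If so, her cell is that gap. Otherwise it is her window, viewed as an open interval of the line. These cells are pairwise nested or disjoint.

If a window of depth $j$ that serves as a cell has load greater than $4n2^{-j}$, run the fallback. By Lemma 2(a), this has probability at most $1/N$. The cost bound now follows from Lemma 2(b) and (c), as in Theorem 2.

If the fallback is not triggered, let $w=k/((1+\gamma)n)$. Each voter pours $w$ leftwards from the right end of her cell. In addition, we pour $\gamma wn/(2N)$ in each direction from each of $q_1,\dots,q_{N-1}$. The total is at most $k$. Output the rounding of $x$.

Let $G$ be a non-empty set of active voters, and apply Lemma 3. For $v\in R$, we bound the money of $G_v$ that misses $A_v$. If $Q_v$ is a single gap, there is none. Otherwise it is at most
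$$4wn2^{-j_v-r}\le\gamma^2wn2^{-j_v}/2.$$
If $j_v=j_0$, this is at most $\gamma$. If $j_v<j_0$, then $I_v$ meets $N2^{-j_v}$ thresholds. From each of them, the money poured towards an open candidate of $A_v$ stays in $A_v$. So $x(A_v)\ge\gamma wn2^{-j_v}/2$, and the missing money is at most $\gamma x(A_v)$.

Summing over $R$ and using (2), we get
$$w|G|\le(1+2\gamma)\,x(K(R))+\gamma|R|.$$
For a group $G$ as in Lemma 1, this yields $|G|<(1+3\gamma)(1+\gamma)\ell n/k\le(1+\varepsilon)\ell n/k$. ∎

## 7 Finding Core Committees for RIV

In the RIV model, the candidates lie in the segments $(t,t+1)$ for $t=1,\dots,\sigma$. Each voter independently picks segment $t$ with probability $p_t$, and draws her two endpoints independently and uniformly from it. Other endpoint distributions allowed in [17] reduce to this case by a change of coordinates. Define
$$H_k(p)=\sum_tp_t\log\min(k,1/p_t)\ \le\ \log\min(\sigma,k).$$

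**Theorem 4.** *Let $p$ be known, and let $n\ge c_0k^2\log m$ for a sufficiently large absolute constant $c_0$.*

*(a) For every candidate set, there is an algorithm of cost $H_k(p)+O(1)$ whose output satisfies both the core and EJR+ on every profile in the support of the model.*

*(b) Suppose $\Pr[|A_v|\le k]\le1/\log(k+1)$. Then every algorithm that outputs a PJR+ committee on all such profiles has cost at least $H_k(p)-O(1)$, even with arbitrary yes/no questions.*

The condition in (b) holds, for instance, if each segment has at least $2(k+1)\log(k+1)$ evenly spaced candidates.

For an exact guarantee we cannot set aside a reserve as in Section 6. Instead, the reserve is paid for by the voters whose intervals cover the middle of their segment. If one of these voters joins a deviating group, her long interval catches the money that missed its target. If none does, their money is a surplus that covers the loss.

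### 7.1 The algorithm

**Finding the segment.** Call a segment *heavy* if $p_t\ge1/(4k)$. Cut each maximal run of other segments into *light blocks*, closing a block as soon as its probability reaches $1/(4k)$. Each light block has probability below $1/(2k)$. The heavy segments and light blocks together form $O(k)$ *parts*.

If the parts have probabilities $P_B$, then
$$\sum_BP_B\log\frac1{P_B}\le H_k(p)+\sum_{B:\,P_B<1/k}P_B\log\frac1{kP_B}\le H_k(p)+O(1),$$
because each term of the second sum is at most $1/k$. By the theorem of Gilbert and Moore [8], some binary search over the parts has expected length at most this entropy plus 2. So we find every voter's part at cost $H_k(p)+O(1)$.

Voters in light blocks receive no money. Every other voter receives $w=(k+\frac12)/n$. We treat each heavy segment $t$ separately, identify it with $(0,1)$, and keep all pouring inside it.

**Comparing endpoints with arbitrary points.** Queries may only mention candidates and segment ends, but this restriction is easy to remove. For each voter, draw two independent uniform points in each gap of her segment. Replace each of her endpoints by the first point drawn in its gap. If both endpoints lie in one gap, use its two points in increasing order. This changes neither her ballot nor the distribution of her interval.

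A new endpoint can be compared with any point $y$ using three queries. Two compare its gap with the position of $y$, and one checks whether both endpoints lie in the gap of $y$. From now on we work with the new endpoints.

**Step 1.** Call $v$ *central* if $a_v<\frac12<b_v$. Find the smallest $d\in\{\frac12,\frac14,\dots\}$ with $[d,1-d]\subseteq I_v$, and call this interval her *zone*. If $d\le\frac14$, she spreads $w/2$ uniformly over $[d,2d]$ and pours it rightwards, no further than $\frac12$. She does the mirror image with her other $w/2$. Unspent money is returned to her.

**Step 2.** Each central voter spends her remaining money, always paying for a currently open approved candidate closest to $\frac12$, for as long as one exists. Two point queries find such a candidate. Call a candidate *available* if it is still open after this step.

**Step 3.** Call $v$ a *left* voter if $b_v<\frac12$. Starting from $(0,\frac12)$, repeatedly halve the cell containing $b_v$. For a cell $Q=(y,y+h)$, let
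$$\pi(Q)=p_t\big((y+h)^2-y^2\big)$$
be the probability that a voter's right endpoint lies in $Q$. Stop as soon as one of the following holds:

- (S1) $Q$ contains no available candidate;
- (S2) $\pi(Q)\le1/(6k^2)$;
- (S3) $a_v<y-512h$, and $[y-256h,y]$ contains an available candidate.

The voter then pours $w$ leftwards from $y+h$. *Right* voters, those with $a_v>\frac12$, are treated as the mirror image, both here and below.

**Step 4.** Check that

- (C1) each light block has fewer than $n/k$ voters;
- (C2) each voter's cell $Q$ has load at most $2n\max\{\pi(Q),1/(6k^2)\}$;
- (C3) for each voter's cell $Q=(y,y+h)$ with $\pi(Q)>1/(6k^2)$ and $y>512h$, at least $4wn\pi(Q)$ was spread over $J(Q)=[y-512h,y-256h]$ in Step 1.

If all checks pass, output the rounding of $x$. Otherwise run the fallback.

### 7.2 Analysis

**Lemma 4.** *Every non-empty set $G_0$ of active central voters in one segment has a non-empty separated subset $R_0$ such that $K(R_0)$ contains all the money of $G_0$ and every candidate in a zone of $G_0$.*

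*Proof.* An active central voter spends all her money, and spends it on her own ballot. Let $c$ be an open candidate closest to $\frac12$. By symmetry, assume $c\le\frac12$. Let $c'$ be the next open candidate to its right, or $1$ if there is none. Then $c'\ge1-c$. Let $G^-$ be the members of $G_0$ who approve $c$, and let $G^+$ be the rest.

The Step 1 payments of any voter lie in her zone. The Step 2 payments of $G^-$ lie in $[c,1-c]$. If $G^-\neq\varnothing$, we choose $v\in G^-$ as follows.

- If some zone contains $c$, take $v$ with the largest zone. It contains $[c,1-c]$ and all other zones.
- Otherwise, all zones and payments of $G^-$ lie weakly to the right of $c$. Take $v$ with the largest $b_v$.

In both cases, $I_v$ contains all zones and payments of $G^-$.

Each member of $G^+$ approves $c'$, and her zone and payments lie in $(c,c']$. If $v$ exists and approves $c'$, then $R_0=\{v\}$ works. Otherwise, let $R_0$ consist of $v$ and the member of $G^+$ with the smallest left endpoint, whichever of these exist. The latter covers all zones and payments of $G^+$. The two share no open candidate, since $v$ does not approve $c'$ and the other does not approve $c$. ∎

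**Lemma 5.** *If the checks pass, every non-empty set $G$ of active voters in one heavy segment has a non-empty separated subset $R$ with*
$$w|G|\le x(K(R))+\frac{|R|}{2k}.$$

*Proof.* Apply Lemma 4 to the central voters of $G$ to get $R_0$, taking $R_0=\varnothing$ if there are none. Suppose a left or right voter shares an open candidate with a member of $R_0$. Her money lands between that candidate and $\frac12$, and hence in $K(R_0)$.

Apply Lemma 3 to the remaining left voters, and its mirror image to the remaining right voters. Let $R_1$ be the set of voters selected in these two applications. Then $R=R_0\cup R_1$ is non-empty and separated. Put $K=K(R)$.

For $v\in R_1$, let $\mathrm{loss}_v$ be the money of $G_v$ spent outside $K$. This money lies in $Q_v$, and it is at most $w$ times the load of $Q_v$. Let $\bar x$ record the money spent by voters outside $G$. Every member of $G$ spends her whole budget, so
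$$w|G|=x(K)-\bar x(K)+\sum_{v\in R_1}\mathrm{loss}_v.\tag{4}$$

Consider a left voter $v\in R_1$ with cell $Q=(y,y+h)$.

- If (S1) holds, no money lands in $Q$ during Step 3, so $\mathrm{loss}_v=0$.
- If (S2) holds, then (C2) gives $\mathrm{loss}_v\le wn/(3k^2)\le1/(2k)$.
- Otherwise (S3) holds. If some member of $G$ spread money over $J(Q)$, her zone contains $Q$. Then $C\cap Q\subseteq K$ by Lemma 4, and $\mathrm{loss}_v=0$. If no member did, all money spread over $J(Q)$ belongs to $\bar x$. It started inside $I_v$ and could not pass the available candidate in $[y-256h,y]$, so it lies in $A_v$. By (C2) and (C3),
$$\mathrm{loss}_v\le2wn\pi(Q)\le\bar x(A_v)/2.$$

Right voters are symmetric. By (2), the losses sum to at most $\bar x(K)+|R|/(2k)$. Substituting this into (4) completes the proof. ∎

**Lemma 6.** *Steps 1–3 cost $O(1)$, and the checks fail with probability at most $1/m$.*

*Proof.* Within a segment, $\Pr[[d,1-d]\subseteq I_v]=2d^2$. So finding a zone by trying $d=\frac12,\frac14,\dots$ takes $O(1)$ expected queries. Step 2 takes $O(n+k)$ queries in total, as in Section 5.

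For Step 3, condition on the central voters, on $v$ being a left voter, and on $a_v$. The inequality $a_v<y-512h$ holds once $513h\le b_v-a_v$, and after it first holds it remains true. Reaching it takes at most $\log(1/(b_v-a_v))+O(1)$ halvings, which has unconditional expectation $O(1)$.

From then on, $b_v$ is uniform in its current cell. The search continues only if that cell contains an available candidate and $[y-256h,y]$ does not. At most one half of any cell has this property, because an available candidate in the left half rules out the right half. So each further halving ends the search with probability at least $\frac12$.

We turn to the checks. A voter lies in segment $t$ and has zone $[d,1-d]$ with probability $\frac32p_td^2$. At a point $z\in(d,2d)$, the expected density of the money she spreads is therefore $\frac34wp_td\ge\frac38wp_tz$. If $y>512h$, then $J(Q)$ has length $256h$ and midpoint at least $y/4$. The expected total spread over it is thus at least
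$$24\,wn\,p_thy\ \ge\ 8wn\pi(Q).$$

The expected number of right endpoints in $Q$ is $n\pi(Q)$. The expected size of a light block is below $n/(2k)$. So every check leaves a factor of 2 to spare. By Chernoff bounds, the check for a fixed block or cell fails with probability at most $\exp(-n/(18k^2))$.

Only cells with $\pi(Q)>1/(6k^2)$ are ever halved. Over all segments, there are $O(k^2)$ such cells of each length, and since $\pi(Q)\le h$ there are $O(\log k)$ lengths. A union bound over $O(k^2\log k)$ possible checks finishes the proof. ∎

*Proof of Theorem 4.* (a) The cost bound follows from the analysis of the segment search and Lemma 6, since the fallback costs $O(\log m)$. The fallback is always correct, so assume that the checks pass.

Let $G$ be a group as in Lemma 1 that lies within one part. If the part is a light block, then $|G|<n/k$ by (C1). If it is a heavy segment, Lemmas 1 and 5 give $w|G|<(1+\frac1{2k})\ell$. In both cases $|G|<\ell n/k$.

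A group with a common candidate lies within one part, so EJR+ holds. For the core, let $T\ne\varnothing$. A voter in part $B$ who prefers $T$ also prefers $T\cap B$. If there are any such voters, there are fewer than $|T\cap B|\,n/k$ of them. Summing over the parts shows that fewer than $|T|n/k$ voters prefer $T$.

(b) Given the multiset of intervals, their assignment to voters is uniformly random. The proof of the first bound in Theorem 1 uses only profiles assembled from those intervals, so it applies here. By assumption, $\mathbb E[\delta]\log(k+1)\le1$. It remains to show that $\mathbb E\eta\ge H_k(p)-O(1)$.

Let $n_t$ be the number of voters in segment $t$, and let $t(v)$ be the segment of $v$. For any $\mu$, with mass $\mu_t$ on segment $t$,
$$\frac1n\sum_v\frac{1+k\mu(I_v)}{1+kn_{t(v)}/n}\le\sum_t\Big(\frac{n_t}n+\mu_t\Big)\le2.$$
By Jensen's inequality,
$$\eta\ge\frac1n\sum_v\log\frac{k+1}{1+kn_{t(v)}/n}-1.$$
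Given $t(v)=t$, the expectation of $n_t$ is at most $1+np_t$. Since $n\ge k$, a second application of Jensen's inequality gives
$$\mathbb E\eta\ge\sum_tp_t\log\frac{k+1}{2+kp_t}-1\ge H_k(p)-\log6.\qquad∎$$

## 8 Conclusion and Future Work

For large, rich electorates on a line, the query cost of PJR+ equals the entropy of the election, up to lower-order terms. In RIV with many voters and dense candidates, PJR+, EJR+ and the core all have the same cost up to an additive constant. We have not optimized this constant.

The main open question is whether the exact core, or exact EJR+, can be obtained at cost $O(\eta+1)$ on every sufficiently large interval election. Section 7 relies on a supply of long, nested intervals, which is absent when all intervals have the same length.

It is also open whether the $\sqrt\eta$ term in Theorem 2 can be removed. Finally, the counting argument of Theorem 1 does not use the line, so it is natural to ask which higher-dimensional domains admit a matching algorithm.

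## Appendix

### A Proof of Proposition 1

For the first inequality, take $\mu$ uniform on $W$.

For the second, we use the standard swap argument for PAV [3]. Let $c\notin W$. The marginal contributions of the $k+1$ members of $W\cup\{c\}$ to its PAV score sum to at most $n$. By the optimality of $W$, the contribution of $c$ is the smallest. Hence $\sum_{v:\,c\in A_v}1/(1+u_v)\le n/k$.

Fix a point $y$. Since $E$ is rich, each voter with $y\in I_v$ approves an unelected candidate. She therefore approves the nearest unelected candidate weakly to the left of $y$, or the nearest one to its right. So $\sum_{v:\,y\in I_v}1/(1+u_v)\le2n/k$. Integrating against an optimal $\mu$ gives
$$\frac1n\sum_v\frac{1+k\mu(I_v)}{1+u_v}\le3.$$
Jensen's inequality completes the proof. ∎

### B Proof of Lemma 2(a)

Rank the voters by $\beta_v$, breaking ties arbitrarily. Generate each sample by drawing $\xi$ uniformly from $(0,1]$ and taking the voter of rank $\lceil n\xi\rceil$. Let $\xi_i$ be the $(ig)$-th smallest draw, with $\xi_0=0$ and $\xi_N=1$. Comparing ranks shows that at most $n(\xi_{i'}-\xi_i)$ voters have $q_i<\beta_v<q_{i'}$.

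Split $(0,1]$ into $N/2$ equal intervals. Each receives $2s/N\ge3g/2$ draws in expectation. By a Chernoff bound, it receives fewer than $g$ with probability at most $e^{-g/12}\le N^{-2}$. So with probability at least $1-1/N$, every interval contains some $\xi_i$ with $0<i<N$.

On this event, $\xi_{i+1}-\xi_i\le4/N$ for all $i$. A window of depth $j$ spans $N2^{-j}$ such steps, and so it contains $\beta_v$ for at most $4n2^{-j}$ voters. ∎
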